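\documentclass[draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\begin{document}

\title{A Short Proof of the Measurement Bound for\\ Generalized Distributed Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Distributed Compressive Sensing (GDCS) treats ensembles of signals whose sparse components are shared by arbitrary groups of sensors. Its main theorem, due to Park, Hwang, Yang and Kim, gives numbers of Gaussian measurements that suffice for exact recovery when the supports are known. The existing argument combines a bipartite graph, Hall's marriage theorem, several matrix transformations and an inductive rank lemma. In this paper, we prove the full theorem by one dimension count and one conditioning on all measurement rows but one. The proof is self-contained and uses no matching theorem, determinant or induction. It also covers support patterns for which the matching needed by the existing argument does not exist. As a by-product, when the supports are unknown, one additional measurement in each inequality of the bound is enough.
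\end{abstract}

\section{Introduction}

Many signals of practical interest have few nonzero coefficients in a suitable basis. Compressive sensing (CS) \cite{CRT,Donoho} recovers such a signal from a number of linear measurements far below its length.

Baron \emph{et al.} \cite{Baron} carried this idea to sensor networks under the name Distributed Compressive Sensing (DCS). Each sensor compresses its own signal, and one decoder reconstructs all of them. A signal is the sum of common information, seen by every sensor, and innovation information, seen by one. The number of measurements needed by each group of sensors is determined in \cite{Baron} and in Duarte \emph{et al.} \cite{Duarte}. Their proof matches unknown coefficients to measurements by Hall's theorem. It then subtracts columns, selects rows and permutes columns of the system matrix, and shows inductively that the result is nonsingular.

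Park \emph{et al.} \cite{Park} added partial common information, which is seen by some of the sensors, and called the resulting model generalized DCS (GDCS). Their main theorem \cite[Theorem 3]{Park} extends the bound to this model by the same method.\footnote{All numbering and comments refer to the arXiv text \cite{Park}. We have not examined the proof in the later journal article \cite{ParkJ}.} However, the method now has to track several kinds of overlap between supports, and the matching it looks for may not exist (Section IV-A).

We argue instead with the error that a decoder could make. Let $\Gamma$ be the set of sensors whose signals the error changes. The bound implies that the sensors in $\Gamma$ take at least as many measurements as there are dimensions of errors confined to $\Gamma$. If the error goes undetected, one of these measurements is therefore redundant on that space. Conditioning on the other measurements shows that this has probability zero. The contributions are the following.

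\begin{enumerate}[$\circ$]
\item We prove \cite[Theorem 3]{Park}, with its hypotheses and conclusion unchanged, from two short lemmas. Both are proved from first principles in Appendix A.
\item For unknown supports, the same lemmas reduce the surplus of $|\Gamma|$ measurements in \cite{Duarte,Park} to one.
\end{enumerate}

Several ingredients have precedents. Sorting errors by the set of sources they affect is the device of Cover's proof of the Slepian--Wolf theorem \cite{Cover}. Conditioning on all rows but one is standard for random matrices; see, e.g., \cite{RV}. Edmonds \cite{Edmonds} treated matchings through the rank of matrices of indeterminates. The statement of our Lemma~\ref{lem:rank} is a form of the linear marriage theorems of Rado \cite{Rado} and Lov\'asz \cite{Lovasz}, and we do not claim it as new. Weaver's survey \cite{Weaver} obtains those theorems from matroid intersection or from a two-case induction, after which a genericity argument would still be needed to reach Gaussian matrices. Our direct proof replaces both steps, and none of these results is used below.

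Section II recalls the one fact we need about random measurements, and Section III fixes the signal model. Section IV states the bound, Section V treats unknown supports, and Section VI concludes. The proofs are in the appendices.

\section{Compressive Sensing Background}

In CS, a signal $\bx\in\R^N$ is observed through $\by=\bPhi\bx$, where $\bPhi\in\R^{M\times N}$. As in \cite{Baron,Park}, we take the sparse basis to be the identity, the measurements to be noiseless, and the entries of $\bPhi$ to be i.i.d.\ Gaussian. We use only that the rows are independent and that each row $\phi$ satisfies
\begin{equation}\label{eq:gauss}
\Pr\left[\langle\phi,\mathbf{v}\rangle=0\right]=0\qquad\text{for every fixed }\mathbf{v}\neq0 .
\end{equation}
This holds because $\langle\phi,\mathbf{v}\rangle$ is a Gaussian variable of positive variance.

\section{Joint Sparse Signal Model}

Let $\Lambda=\{1,\dots,J\}$ be the set of sensors. Sensor $j$ holds $\bx_j\in\R^N$ and reports $\by_j=\bPhi_j\bx_j$, where the $\bPhi_j\in\R^{M_j\times N}$ are independent matrices with i.i.d.\ Gaussian entries. Stacking the signals into $\bX$ and the reports into $\bY$ gives $\bY=\bPhi\bX$, where from now on $\bPhi=\operatorname{diag}(\bPhi_1,\dots,\bPhi_J)$. For $\Gamma\subseteq\Lambda$ we put $M_\Gamma=\sum_{j\in\Gamma}M_j$.

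It is convenient to list all kinds of information in one sequence $\bz_0,\dots,\bz_L\in\R^N$. Component $\bz_k$ is seen by a nonempty set of sensors $\Pi_k\subseteq\Lambda$, so that
\begin{equation}\label{eq:model}
\bx_j=\sum_{k:\;j\in\Pi_k}\bz_k,\qquad j\in\Lambda .
\end{equation}
The label $0$ is reserved for the full common information, and $\Pi_0=\Lambda$. Every other component is partial common information ($1<|\Pi_k|<J$) or innovation information ($|\Pi_k|=1$).

Let $S_k\subseteq\{1,\dots,N\}$ be the support assigned to component $k$; it may be empty. An \emph{entry} is a pair $(k,n)$ with $n\in S_k$, and $D$ is the number of entries. A \emph{value vector} $\Theta\in\R^D$ gives a real value $\bz_k(n)$ to each entry, with $\bz_k(n)=0$ for $n\notin S_k$. Then (\ref{eq:model}) makes each signal a linear function $\bx_j(\Theta)$, and the ensemble is
\begin{equation}
\bX=\bP\Theta
\end{equation}
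for a zero-one \emph{location matrix} $\bP\in\R^{JN\times D}$. The matrix $\bP$ is \emph{feasible} for an ensemble that lies in its range. Full rank always means full column rank.

\section{Bound on the Required Number of Measurements}

In the DCS bound of \cite{Baron,Duarte}, a group $\Gamma$ needs one measurement for each of its innovation entries. It needs one more for each common entry that collides with innovation information at every sensor outside $\Gamma$. The GDCS bound extends this count. In our notation, the overlap sizes of \cite[Definitions 7 and 8]{Park} take a single form.

\begin{definition}[\cite{Park}, Size of overlaps]\label{def:overlap}
An entry $(k,n)$ is overlapped at a sensor $j\in\Pi_k$ if there is a label $l\notin\{0,k\}$ with $j\in\Pi_l$ and $n\in S_l$. The overlap size $O_k(\Gamma,\bP)$ is the number of $n\in S_k$ such that $(k,n)$ is overlapped at every $j\in\Pi_k\setminus\Gamma$.
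\end{definition}

The label $l=0$ is excluded because \cite[eq.~(25)]{Park} does not charge partial common information for colliding with full common information. Allowing $l=0$ could only increase the counts, so that reading of the bound follows from the one proved here.

\begin{definition}[Counted entries]\label{def:counted}
An entry $(k,n)$ is counted for $\Gamma$ if $\Pi_k$ meets $\Gamma$ and $(k,n)$ is overlapped at every $j\in\Pi_k\setminus\Gamma$. We write $R(\Gamma,\bP)$ for the number of such entries.
\end{definition}

When $\Pi_k\subseteq\Gamma$, all entries of component $k$ are counted. Hence
\begin{equation}\label{eq:R}
R(\Gamma,\bP)=\sum_{k:\;\Pi_k\subseteq\Gamma}|S_k|\;+\sum_{k:\;\Pi_k\cap\Gamma\neq\emptyset,\;\Pi_k\not\subseteq\Gamma}O_k(\Gamma,\bP).
\end{equation}
The two sums run over the exclusive group $\Omega_1(\Gamma)$ and the shared group $\Omega_2(\Gamma)$ of \cite{Park}. Separating the full common, partial common and innovation terms gives exactly the right side of \cite[eq.~(26)]{Park}.

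The proof needs only one further object.

\begin{definition}[Value vectors confined to $\Gamma$]\label{def:W}
For $\Gamma\subseteq\Lambda$, let
\begin{equation}
W_\Gamma=W_\Gamma(\bP)=\{\Theta\in\R^D:\ \bx_j(\Theta)=0\text{ for all }j\notin\Gamma\}.
\end{equation}
\end{definition}

This definition applies to any real matrix $\bP$ with $JN$ rows, with $\bx_j(\Theta)$ denoting the $j$th block of $\bP\Theta$.

\subsection{A network of three sensors}

Two examples show how $W_\Gamma$ relates to the count. In each, three components have support $\{1\}$ and values $a,b,c$, and all other supports are empty.

First, let the sensor sets be $\{1,2,3\}$, $\{1,2\}$ and $\{1,3\}$, so that
\[
\bx_1(1)=a+b+c,\qquad \bx_2(1)=a+b,\qquad \bx_3(1)=a+c .
\]
For $\Gamma=\{1\}$, only the entry holding $a$ is counted.\footnote{We follow the general formula \cite[eq.~(24)]{Park} throughout. The three-sensor formula \cite[eq.~(21)]{Park} omits this kind of overlap, which has to be counted since sensor 1 needs a measurement.} The space $W_\Gamma$ is given by $b=c=-a$. Thus a vector of $W_\Gamma$ is determined by its counted entries. Lemma~\ref{lem:dim} shows that this is true for every full rank location matrix.

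Second, let the sensor sets be $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, so that
\[
\bx_1(1)=a+b,\qquad \bx_2(1)=a+c,\qquad \bx_3(1)=b+c .
\]
Here $\bP$ has full rank and $\dim W_\Gamma=|\Gamma|$. Every entry is overlapped at both of its sensors. Therefore $R(\Gamma,\bP)$ is $2$ for $|\Gamma|=1$ and $3$ for $|\Gamma|\geq2$, and two measurements per sensor satisfy $M_\Gamma\geq R(\Gamma,\bP)$ for all $\Gamma$. The graph in the appendix of \cite{Park} joins a partial common entry to sensor $j$ only if no innovation or other partial common component of $j$ uses the same index. In this example the graph has no edges, so there is no matching, and \cite[eq.~(52)]{Park} fails. The theorem itself remains true, and our proof needs no separate treatment of such patterns.

\subsection{The general case}

The following statement is \cite[Theorem 3]{Park}.

\begin{theorem}[Achievable, known $\bP$]\label{thm:main}
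Let $\bP$ be a full rank location matrix that is feasible for the ensemble $\bX$, and let $\bY=\bPhi\bX$. If
\begin{equation}\label{eq:bound}
\sum_{j\in\Gamma}M_j\;\geq\;R(\Gamma,\bP)\qquad\text{for all }\Gamma\subseteq\Lambda,
\end{equation}
then, almost surely, the equation $\bY=\bPhi\bP\hat\Theta$ has exactly one solution $\hat\Theta$, and $\bP\hat\Theta=\bX$.
\end{theorem}

Appendix A proves it by showing that $\dim W_\Gamma\leq R(\Gamma,\bP)$, and that the inequalities $M_\Gamma\geq\dim W_\Gamma$ already suffice. The DCS bound \cite[Theorem 1]{Duarte} is the case without partial common information.

The inequalities $M_\Gamma\geq\dim W_\Gamma$ are also necessary. On $W_\Gamma$, the system $\bPhi\bP\Theta=0$ reduces to $M_\Gamma$ equations, so it has a nonzero solution whenever $M_\Gamma<\dim W_\Gamma$. Condition (\ref{eq:bound}) itself is not necessary: in the second example, one measurement per sensor is enough.

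\section{Signal Recovery With Unknown Supports}

When the decoder does not know $\bP$, it is enough in the DCS model to add $|\Gamma|$ to each inequality \cite[Theorem 3]{Duarte}. The same surplus is quoted for GDCS in \cite{Park}. Treating $\bX$ as one more column of the location matrix gives a smaller surplus.

\begin{theorem}[Achievable, unknown $\bP$]\label{thm:unknown}
Fix an ensemble $\bX$. Suppose that some full rank location matrix $\bP$, feasible for $\bX$, satisfies $M_\Gamma\geq R(\Gamma,\bP)+1$ for all nonempty $\Gamma\subseteq\Lambda$. Then a decoder that is given only $\bY$ and $\bPhi_1,\dots,\bPhi_J$ recovers $\bX$ almost surely.
\end{theorem}

The proof is in Appendix B. As in \cite{Duarte}, the decoder is an exhaustive search, and no claim of efficiency is made.

\section{Conclusions}

We gave a short proof of the GDCS measurement bound. The overlap count serves only as an upper bound on the dimension of the errors confined to a group of sensors. Once each group has at least that many measurements, independence of the rows excludes an undetected error. Since the argument uses only (\ref{eq:gauss}), both theorems hold for any independent rows that have densities.

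\appendices

\section{Proof of Theorem \ref{thm:main}}

\begin{lemma}[Dimension count]\label{lem:dim}
If $\bP$ is a full rank location matrix, then $\dim W_\Gamma\leq R(\Gamma,\bP)$ for every $\Gamma\subseteq\Lambda$.
\end{lemma}

\begin{proof}
We show that every nonzero $\Theta\in W_\Gamma$ is nonzero at some counted entry. Projection onto the counted entries is then injective on $W_\Gamma$, which gives the claim.

Let $\bz_k$ and $\bx_j$ be the components and signals defined by $\Theta$. By full rank, $\bx_i(n)\neq0$ for some $i$ and $n$, and necessarily $i\in\Gamma$. Take the smallest $k$ with $i\in\Pi_k$ and $\bz_k(n)\neq0$. For any $j\in\Pi_k\setminus\Gamma$, the sum (\ref{eq:model}) for $\bx_j(n)$ equals zero and contains $\bz_k(n)$, so it contains a nonzero term $\bz_l(n)$ with $l\neq k$. Moreover $l\neq0$, since $\bz_0(n)\neq0$ would force $k=0$ by minimality. Thus $(k,n)$ is overlapped at every $j\in\Pi_k\setminus\Gamma$. As $i\in\Pi_k\cap\Gamma$, it is counted.
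\end{proof}

\begin{lemma}[Injectivity]\label{lem:rank}
Let $\bP$ be any real matrix with $JN$ rows and full column rank. If $M_\Gamma\geq\dim W_\Gamma$ for all nonempty $\Gamma\subseteq\Lambda$, then $\bPhi\bP$ is almost surely injective.
\end{lemma}

\begin{proof}
Let $\phi_{j,m}$ be row $m$ of $\bPhi_j$, and let $f_{j,m}(\Theta)=\langle\phi_{j,m},\bx_j(\Theta)\rangle$ be the corresponding measurement. For $j\in\Gamma\subseteq\Lambda$ and $1\leq m\leq M_j$, let $U_{\Gamma,j,m}$ be the subspace of $W_\Gamma$ on which all measurements other than $f_{j,m}$ vanish. Almost surely,
\begin{equation}\label{eq:key}
f_{j,m}\text{ vanishes on }U_{\Gamma,j,m}\quad\Longrightarrow\quad \bx_j\text{ vanishes on }U_{\Gamma,j,m}.
\end{equation}
Indeed, condition on all rows except $\phi_{j,m}$, which fixes $U_{\Gamma,j,m}$. If this space contains a vector $\Theta'$ with $\bx_j(\Theta')\neq0$, fix one; then $f_{j,m}(\Theta')\neq0$ almost surely by (\ref{eq:gauss}).\footnote{Each side of (\ref{eq:key}) is an equality between ranks of matrices with entries polynomial in $\bPhi$. The event is therefore Borel, and Fubini's theorem applies.} There are finitely many triples $(\Gamma,j,m)$, so we may assume that (\ref{eq:key}) holds for all of them.

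Suppose that $\bPhi\bP\Theta=0$ with $\Theta\neq0$, and put $\Gamma=\{j:\bx_j(\Theta)\neq0\}$. Then $\Theta\in W_\Gamma$, and $\Gamma$ is nonempty by full rank. Regard the $M_\Gamma$ measurements of the sensors in $\Gamma$ as linear forms on $W_\Gamma$. They all vanish at $\Theta$, so their span has dimension less than $\dim W_\Gamma\leq M_\Gamma$. Hence one of them, say $f_{j,m}$, lies in the span of the others, and so vanishes on $U_{\Gamma,j,m}$. Since $\Theta\in U_{\Gamma,j,m}$, implication (\ref{eq:key}) gives $\bx_j(\Theta)=0$. This contradicts $j\in\Gamma$.
\end{proof}

By (\ref{eq:bound}) and Lemma~\ref{lem:dim}, the hypothesis of Lemma~\ref{lem:rank} holds, so $\bPhi\bP$ is almost surely injective. Feasibility gives a vector $\hat\Theta$ with $\bP\hat\Theta=\bX$. It solves $\bY=\bPhi\bP\hat\Theta$, and by injectivity it is the only solution. This proves Theorem~\ref{thm:main}.\qed

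\section{Proof of Theorem \ref{thm:unknown}}

Call a full rank location matrix $\bQ$ a candidate if $M_\Gamma\geq\dim W_\Gamma(\bQ)+1$ for all nonempty $\Gamma$. There are finitely many candidates, since each is a zero-one matrix with $JN$ rows and at most $JN$ columns. The decoder finds a candidate $\bQ$ and a vector $\Theta$ with $\bPhi\bQ\Theta=\bY$, and outputs $\bQ\Theta$. Such a pair exists, because $\bP$ is feasible and is a candidate by Lemma~\ref{lem:dim}.

Fix a candidate $\bQ$. If $\bX$ lies in its range, apply Lemma~\ref{lem:rank} to $\bQ$. Otherwise apply it to $[\,\bQ\;\;\bX\,]$. This matrix has full column rank, and appending a column raises each $\dim W_\Gamma$ by at most one. In both cases, $\bPhi$ is almost surely injective on the span of $\bX$ and the columns of $\bQ$, so $\bPhi\bQ\Theta=\bPhi\bX$ forces $\bQ\Theta=\bX$. Almost surely this holds for all candidates at once, and the output is $\bX$.\qed

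\end{document}
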